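\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbf{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Strongly Cancellative Sets on Products of Long Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $D_l^k$ be the product of $k$ chains with $l\geq2$ elements each. For even $k\geq4$ and $l$ sufficiently large in terms of $k$, we show that the largest strongly cancellative sets on $D_l^k$ have exactly $l^{k/2}$ points and are products of antidiagonals. On $D_l^3$ the maximum is exactly $\lfloor(3l-1)/2\rfloor$. For fixed odd $k\geq5$ and large $l$, the maximum is $l^{(k-1)/2}$ times a factor between $3/2-o(1)$ and $O(k)$.
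\end{abstract}

\maketitle

\section{\textbf{Introduction}}

The subject of this paper is the largest size $f(L)$ of a strongly cancellative set on a lattice $L$, see Definition \ref{dsc}. We take $L$ to be the product $D_{l_1,\ldots,l_k}$ of chains with $l_1,\ldots,l_k\geq2$ elements, and write $D_l^k$ when every $l_i$ equals $l$.

Cancellation has mostly been studied on the Boolean lattice $D_2^n$. Frankl and F\"uredi \cite{FF} and Tolhuizen \cite{T} showed that the largest cancellative family has size $(3/2+o(1))^n$. For cancellative pairs, the bounds of Holzman and K\"orner \cite{HK} and Janzer \cite{J} were recently improved to the sharp rate by Fang and Huang \cite{FH}.

Strongly cancellative sets were introduced by Huang and Bidkhori \cite{HB}, together with recovering sets, which derive from the recovering pairs of Ahlswede and Simonyi \cite{AS}. They proved that $f(D_2^k)=2^{\lfloor k/2\rfloor}$ for $k\geq2$, that $f(D_{l_1,l_2})=\min(l_1,l_2)$, and that
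\begin{equation}\label{eHB}
l^{\lfloor k/2\rfloor}\leq f(D_l^k)\leq(2l)^{k/2}+\frac{k(l-1)}2+1.
\end{equation}
These appear to be the best published bounds. The lower bound is obtained by splitting the coordinates into pairs and placing an antidiagonal in each pair. We ask whether a largest set has to pair off its coordinates in this way. For long chains the answer depends on the parity of $k$. When $k\geq4$ is even, the pairing is forced. When $k\geq3$ is odd, it is better to let different points use different pairings.

Section 2 contains the definitions and some elementary facts. In Section 3, we show for all $2\leq l_1\leq l_2\leq l_3$ that
$$f(D_{l_1,l_2,l_3})=\min\left(\left\lfloor\frac{l_1+l_2+l_3-1}2\right\rfloor,\ l_1+l_2-1\right),$$
and that the largest recovering set has the same size. In Section 4, we let $l\to\infty$ and study the measures that arise as limits. In Section 5, we fix an even $k$. We prove that $f(D_{l_1,\ldots,l_k})=(1+o(1))\,l_1l_3\cdots l_{k-1}$ when $l_1\leq\cdots\leq l_k$ tend to infinity with bounded ratios. We then prove our main result: for even $k\geq4$ and $l\geq l_0(k)$, we have $f(D_l^k)=l^{k/2}$, and products of antidiagonals are the only extremal sets. The proof uses compactness and gives no explicit $l_0(k)$. In Section 6, we show that for $k=2m+1\geq3$ and $l$ large in terms of $k$,
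$$\left\lfloor\frac{3l-1}2\right\rfloor l^{m-1}\leq f(D_l^k)\leq2^{13}k\,l^m.$$
This determines the power of $l$ left open by \eqref{eHB}. We do not determine the leading constant for odd $k\geq5$.

\section{\textbf{Preliminaries}}

Throughout, $k\geq2$, $m=\lfloor k/2\rfloor$ and $[k]=\{1,\ldots,k\}$. A point of $D_{l_1,\ldots,l_k}$ is an integer vector $b$ with $0\leq b_i\leq l_i-1$. The order $\preceq$, the meet and the join are taken coordinatewise, and $\rank(b)=\sum_ib_i$. For $I\subseteq[k]$ we write $b_I=\pi_I(b)=(b_i)_{i\in I}$.

\begin{definition}[\cite{HB}]\label{dsc}
A subset $\C$ of a lattice is \emph{strongly cancellative} if $a\wedge b\neq a\wedge c$ and $a\vee b\neq a\vee c$ for all distinct $a,b,c\in\C$. It is \emph{recovering} if, in addition, $a\wedge b\neq c\wedge d$ and $a\vee b\neq c\vee d$ for all distinct $a,b,c,d\in\C$.
\end{definition}

\begin{lemma}\label{lbasic}
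Let $\C$ be strongly cancellative on $D_{l_1,\ldots,l_k}$.
\begin{enumerate}
\item Let $a\in\C$ and $I\subseteq[k]$. Then $\pi_I$ is injective on the set of $b\in\C\setminus\{a\}$ with $b_i\geq a_i$ for all $i\notin I$. The same holds with $\leq$ in place of $\geq$.
\item Each point of $\C$ is comparable with at most one other.
\item If $b,c\in\C$ differ in coordinate $i$ only, then $d_i$ lies strictly between $b_i$ and $c_i$ for every other $d\in\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), the vector $b_I$ determines $a\wedge b$, respectively $a\vee b$. If (2) fails, then some point lies below two others or above two others, and so has the same meet or the same join with both. If (3) fails, then $d\wedge b=d\wedge c$ or $d\vee b=d\vee c$.
\end{proof}

A set $\C$ is a strongly cancellative antichain exactly when, for each $a\in\C$, the maps $b\mapsto a\wedge b$ and $b\mapsto a\vee b$ are injective on all of $\C$. Hence products of strongly cancellative antichains are strongly cancellative. This is the product construction of \cite{HB}, where it is applied to the \emph{antidiagonal}
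$$A_l=\{(x,y)\in D_l^2:x+y=l-1\}.$$

Our upper bounds start by counting the meets and joins with one fixed point, as in \cite{FF} and \cite{HB}. We sort the other points by how their coordinates compare with that point. Rey \cite{R} uses the same device to count the meets of an antichain.

\begin{proposition}\label{pcrude}
If $\C$ is strongly cancellative on $D_l^k$, then $|\C|\leq1+2^kl^m$. If $k$ is even and some coordinate takes at most $w$ values on $\C$, then $|\C|\leq1+2^kwl^{m-1}$.
\end{proposition}

\begin{proof}
Fix $a\in\C$ and divide the other points $b$ into $2^k$ classes according to the set $N=\{i:b_i<a_i\}$. By Lemma \ref{lbasic}(1), both $\pi_N$ and $\pi_{[k]\setminus N}$ are injective on the class of $N$. One of these two index sets has at most $m$ elements. If $k$ is even, then either one of them has fewer than $m$ elements, or both have $m$ elements and one contains the restricted coordinate.
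\end{proof}

\section{\textbf{Strongly Cancellative and Recovering Sets on $D_{l_1,l_2,l_3}$}}

In this section $2\leq l_1\leq l_2\leq l_3$. We put $n_i=l_i-1$ and
$$n=n_1+n_2+n_3,\qquad s=\min(\lfloor n/2\rfloor,\ n_1+n_2).$$
We begin with the construction.

\begin{theorem}\label{tthreelow}
There is a recovering antichain of size $s+1$ on $D_{l_1,l_2,l_3}$.
\end{theorem}

\begin{proof}
The numbers $w_1=n_1+n_2-s$, $w_2=s-n_1$ and $w_3=s-n_2$ are nonnegative and have sum $s$. Take the origin of $\mathbb Z^3$ together with the three arms
$$\{(t,-t,0)\}_{t=1}^{w_1},\qquad\{(0,t,-t)\}_{t=1}^{w_2},\qquad\{(-t,0,t)\}_{t=1}^{w_3}.$$
Since $w_1+w_3=n_1$, $w_1+w_2=n_2$ and $w_2+w_3\leq n_3$, a translate of this set lies in $D_{l_1,l_2,l_3}$.

Let $b,c$ be points of the set, possibly equal. Coordinate $i$ of $b\vee c$ is positive exactly when $b$ or $c$ is on arm $i$. If two coordinates are positive, their values give both points. If only one is positive, say the first, then $b\vee c=(t,-t',0)$, where $t\geq t'\geq0$ are the parameters of the two points. If none is positive, both points are the origin. Thus $b\vee c$ determines $\{b,c\}$. So does $b\wedge c$, by the same argument with negative coordinates. Hence the set is a recovering antichain.
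\end{proof}

The matching upper bound rests on the following lemma.

\begin{lemma}\label{lcorner}
Let $\C$ be strongly cancellative on $D_{l_1,l_2,l_3}$.
\begin{enumerate}
\item For $i\neq j$, there are no $b,c,d\in\C$ with $c_i=b_i$, $c_j>b_j$, $d_j=b_j$ and $d_i>b_i$.
\item For $a\in\C$, at most $\min(\rank(a),n-\rank(a))$ points of $\C$ are incomparable with $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The three pairwise meets of such points agree in coordinates $i$ and $j$. A point among the three that minimizes the remaining coordinate would have the same meet with the other two.

(2) If $b$ is incomparable with $a$, then $N=\{i:b_i<a_i\}$ has one or two elements. If $N=\{i\}$, give $b$ the label $(i,b_i)$. If $N=\{i,j\}$, then by (1) we can name its elements so that no $c\in\C$ has $c_i=b_i$ and $c_j>b_j$, and we again give $b$ the label $(i,b_i)$.

In both cases $a\wedge c\preceq a\wedge b$ for every $c\in\C$ with $c_i=b_i$. So two points with the same label have the same meet with $a$, and are equal. There are $\rank(a)$ possible labels. Reversing the order gives the bound $n-\rank(a)$.
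\end{proof}

\begin{theorem}\label{tthree}
Every strongly cancellative set $\C$ on $D_{l_1,l_2,l_3}$ has at most $s+1$ points. In particular, $f(D_l^3)=\lfloor(3l-1)/2\rfloor$ for all $l\geq2$.
\end{theorem}

\begin{proof}
Since $s\geq1$, we may assume that $|\C|\geq3$. We first show that $2(|\C|-1)\leq n$. There are two cases.
\begin{enumerate}
\item $\C$ is an antichain. Then we add the two bounds of Lemma \ref{lcorner}(2) at any point.
\item There are $a\prec a'$ in $\C$. By Lemma \ref{lbasic}(2), each is incomparable with $|\C|-2$ points. By Lemma \ref{lbasic}(3), their ranks differ by at least $2$. Hence $2(|\C|-2)\leq\rank(a)+n-\rank(a')\leq n-2$.
\end{enumerate}

It remains to show that $|\C|\leq l_1+l_2-1$. Project $\C$ to the first two coordinates. By Lemma \ref{lcorner}(1), each point of the image is last in its row or last in its column. The lexicographically largest point is last in both. This proves the bound if the projection is injective.

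Otherwise, let $b\prec c$ have the same image. Every other $d\in\C$ has $b_3<d_3<c_3$, and by symmetry this rules out a second such pair. Since $d$ is incomparable with both $b$ and $c$, its image is incomparable with theirs. So the other points project injectively into a grid with one row and one column removed. The preceding argument gives $|\C|-2\leq l_1+l_2-3$.
\end{proof}

\section{\textbf{Limits of Strongly Cancellative Sets}}

We now fix $k$ and let the chains grow. Continuous versions of other problems on coordinatewise comparisons were studied by Gowers and Long \cite{GL}. We use standard facts on weak convergence, density points and conditional measures. We also use that the image of a Borel set under a countable-to-one Borel map between Euclidean spaces is Borel \cite[Section 18]{K}. Lebesgue measure is denoted by $\vol$.

For $a\in[0,1]^k$ and $I\subseteq[k]$, put
$$U_I^+(a)=\{b:b_i>a_i\text{ for all }i\notin I\},\qquad U_I^-(a)=\{b:b_i<a_i\text{ for all }i\notin I\}.$$

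\begin{definition}\label{dadm}
A finite Borel measure $\mu$ on $[0,1]^k$, with support $\Sigma$ and total mass $\|\mu\|$, is \emph{admissible} if the following hold.
\begin{enumerate}
\item Its one-dimensional marginals have no atoms.
\item Let $a\in\Sigma$ and let $U$ be $U_I^+(a)$ or $U_I^-(a)$. If $|I|<m$, then $\mu(U)=0$. If $|I|=m$, then $\mu\{b\in U:b_I\in E\}\leq\vol(E)$ for all Borel sets $E\subseteq\mathbb R^I$.
\end{enumerate}
\end{definition}

Let $\C$ be a nonempty strongly cancellative set on $D_l^k$. For each $i$, list its points in nondecreasing order of coordinate $i$, and let $r_i(b)$ be the position of $b$ in the list. Set $\theta=1$ for even $k$ and $\theta=1-1/k$ for odd $k$, and define $\phi:\C\to[0,1]^k$ by
$$\phi_i(b)=\theta\,\frac{b_i}{l}+(1-\theta)\frac{r_i(b)}{|\C|}.$$
The second term spreads out the coordinates that are constant on an arm in Theorem \ref{tthreelow}. Let $\mu_\C$ give mass $(\theta/l)^m$ to each point $\phi(b)$.

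\begin{lemma}\label{llimit}
Every sequence of measures $\mu_\C$ with $l\to\infty$ has a subsequence that converges weakly to an admissible measure.
\end{lemma}

\begin{proof}
The masses are bounded by Proposition \ref{pcrude}, so a subsequence has a weak limit $\mu$. For open $W$ we have $\mu(W)\leq\liminf\mu_\C(W)$.

A coordinate slab of width $t$ contains at most $1+2^k(tl+1)l^{m-1}$ points of $\phi(\C)$ if $k$ is even, by Proposition \ref{pcrude}. It contains at most $kt|\C|+1$ points if $k$ is odd. This gives the first condition.

For the second, choose points $a'\in\C$ along the subsequence with $\phi(a')\to a$. Let $|I|\leq m$, let $\eta>0$, and let $E\subseteq\mathbb R^I$ be an open box with sides $t_i$. Put
$$W=\{z:z_I\in E,\ z_i>a_i+\eta\text{ for all }i\notin I\}.$$
For large $l$, every $b\in\C$ with $\phi(b)\in W$ satisfies $b\neq a'$ and $b_i\geq a'_i$ for $i\notin I$. By Lemma \ref{lbasic}(1), there are at most $\prod_{i\in I}(t_il/\theta+1)$ such points. Hence $\mu(W)=0$ if $|I|<m$, and $\mu(W)\leq\vol(E)$ if $|I|=m$. Now let $\eta\to0$, and cover a general Borel set by boxes. The case of $U_I^-(a)$ is symmetric.
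\end{proof}

Let $\mu\neq0$ be admissible. An open set that meets $\Sigma$ has positive measure, so
\begin{equation}\label{esign}
|\{i:b_i>a_i\}|\leq k-m\qquad\text{for all }a,b\in\Sigma.
\end{equation}

For nonempty $I$, fix a Borel set $Z_I\subseteq\mathbb R^I$ of volume zero that carries the singular part of $\pi_I\mu$. We call $I$ \emph{free at $a$} if $a_I\notin Z_I$. The empty set is always free. The definition gives the following rule:
\begin{equation}\label{enull}
\vol(E)=0\quad\Longrightarrow\quad\mu\{a:I\text{ is free at }a,\ a_I\in E\}=0.
\end{equation}

Let $\mu^I_y$ be the conditional probability measure of $\mu$ given that the coordinates in $I$ equal $y$. For $j\notin I$, let $T_{I,j}(y)$ be the countable set of atoms of the $j$-th marginal of $\mu^I_y$. We say that $I$ \emph{controls $j$ at $a$} if $j\notin I$ and $a_j\in T_{I,j}(a_I)$. When $I=\{i\}$ we say that $i$ controls $j$. By Definition \ref{dadm}(1), the empty set controls nothing.

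\begin{lemma}\label{lfree}
The following statements hold at $\mu$-almost every point $a$.
\begin{enumerate}
\item Every subset of a free set is free.
\item If $I$ controls $j$, then $I\cup\{j\}$ is not free. If also $j$ controls some $h\notin I$, then $I\cup\{h\}$ is not free.
\item If $I$ and $I'$ both control $j$ and $I\cup I'$ is free, then $I\cap I'$ controls $j$.
\item If $I$ is free, then there are $b\in\Sigma$ arbitrarily close to $a$ for which the differences $b_i-a_i$, $i\in I$, have any prescribed nonzero signs.
\item If $I$ is free, then every $c\in\Sigma$ with $c_I=a_I$ agrees with $a$ in at least $|I|-(k-2m)$ further coordinates. Moreover, $I$ controls at least this many coordinates.
\item For almost every $b$, the sets $\{i:b_i<a_i\}$ and $\{i:b_i>a_i\}$ partition $[k]$ and have sizes $m$ and $k-m$ in some order. Each of them that has size $m$ is free at $a$.
\end{enumerate}
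\end{lemma}

\begin{proof}
(1) For $I'\subseteq I$, apply \eqref{enull} to $Z_{I'}\times\mathbb R^{I\setminus I'}$.

(2) The Borel sets
$$\{(y,t):t\in T_{I,j}(y)\},\qquad\{(y,t'):t'\in T_{\{j\},h}(t)\text{ for some }t\in T_{I,j}(y)\}$$
have a countable section over each $y$. So they have volume zero, and \eqref{enull} applies.

(3) Put $D=I\cap I'$. Let $E$ be the set of $y\in\mathbb R^{I\cup I'}$ for which
$$T_{I,j}(y_I)\cap T_{I',j}(y_{I'})\not\subseteq T_{D,j}(y_D).$$
Let $\nu$ be the restriction of $\mu$ to the points where $I\cup I'$ is free. We may assume that $\nu\neq0$. Its projection to $I\cup I'$ has a density $g$, and it is enough to show that $\int_Eg=0$.

For almost every $b$ and all $t\notin T_{D,j}(b_D)$, we have
$$0=\mu^D_{b_D}\{z:z_j=t\}=\int\mu^{I'}_{c_{I'}}\{z:z_j=t\}\,d\mu^D_{b_D}(c).$$
Thus $t\notin T_{I',j}(c_{I'})$ for $\mu^D_{b_D}$-almost every $c$. Now choose $b$ according to $\nu$, and then $c$ according to $\nu^D_{b_D}$, which is absolutely continuous with respect to $\mu^D_{b_D}$. Since $T_{I,j}(b_I)$ is countable, the vector obtained by gluing $b_I$ and $c_{I'}$ almost never lies in $E$. This vector has density
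$$g_I(y_I)\,g_{I'}(y_{I'})/g_D(y_D),$$
where $g_I,g_{I'},g_D$ are the marginal densities of $g$, and $g_\emptyset=\|\nu\|$. This density is positive at almost every point where $g$ is positive. Hence $\int_Eg=0$.

(4) There are countably many closed boxes $W$ with rational corners. By the Lebesgue density theorem and \eqref{enull}, we may assume that $a_I$ is a density point of $\pi_I(\Sigma\cap W)$ whenever $a\in W$. This projection then meets every open orthant with apex $a_I$. Take $W$ small.

(5) Let $R^-=\{i:c_i<a_i\}$ and $R^+=\{i:c_i>a_i\}$. By (4), some point of $\Sigma$ is larger than $c$ in all coordinates of $I\cup R^-$, and another is smaller than $c$ in all coordinates of $I\cup R^+$. By \eqref{esign} we have $|I|+|R^\pm|\leq k-m$, and so
$$k-|I|-|R^-|-|R^+|\geq|I|-(k-2m).$$
This is the first claim. For the second, choose $c$ according to $\mu^I_{a_I}$. Almost surely $c\in\Sigma$, $c_I=a_I$, and every further coordinate in which $c$ agrees with $a$ is controlled by $I$.

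(6) The first claim follows from Definition \ref{dadm}(1) and \eqref{esign}. If one of the two sets is $I$ and $|I|=m$, then $a\in U_I^+(b)\cup U_I^-(b)$. For each $b\in\Sigma$, the points $a$ of this union with $a_I\in Z_I$ form a null set, by Definition \ref{dadm}(2). Fubini's theorem completes the proof.
\end{proof}

\section{\textbf{Strongly Cancellative Sets on an Even Number of Chains}}

In this section $k=2m$. A \emph{transversal} of a perfect matching of $[k]$ is a set containing exactly one index from each pair. We first solve the limit problem.

\begin{proposition}\label{peven}
Let $\mu$ be an admissible measure supported in $\prod_i[0,\lambda_i]$, where $\lambda_1\leq\cdots\leq\lambda_k\leq1$. Then
$$\|\mu\|\leq\lambda_1\lambda_3\cdots\lambda_{k-1}.$$
If $\|\mu\|=1$, then there is a perfect matching $\M$ of $[k]$ such that $a_i+a_j=1$ for all $a\in\Sigma$ and $\{i,j\}\in\M$, and $\pi_I\mu$ is Lebesgue measure on $[0,1]^I$ for every transversal $I$ of $\M$.
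\end{proposition}

\begin{proof}
We may assume that $\mu\neq0$. Let $a\in\Sigma$ satisfy Lemma \ref{lfree}. The numbers (1)--(6) below refer to that lemma.

By (6), there is an $m$-set $B$ such that $B$ and its complement are both free. By (1) and (5), each index controls some index, which by (2) is on the opposite side. By (3), no two indices on one side control the same index. Hence each $i$ controls exactly one index $\sigma(i)$. The second part of (2) gives $\sigma(\sigma(i))=i$. So we obtain a perfect matching $\M(a)$, and $B$ is a transversal of it. Its pairs are not free, so (6) shows that almost every $b$ satisfies
\begin{equation}\label{esplit}
(b_i-a_i)(b_j-a_j)<0\qquad\text{for all }\{i,j\}\in\M(a).
\end{equation}

By (5), a point chosen according to $\mu^{\{i\}}_{a_i}$ almost surely agrees with $a$ in a further coordinate, and this is almost surely $\sigma(i)$. Let $E_{ij}$ be the set of $t\in[0,\lambda_i]$ such that $j$ is the only coordinate other than $i$ that is almost surely constant under $\mu^{\{i\}}_t$. After discarding a Borel null set of points $a$, we have $a_i\in E_{ij}$ whenever $\{i,j\}\in\M(a)$, and $a_j$ is then a function of $a_i$. For fixed $i$ the sets $E_{ij}$ are disjoint. So the numbers $\lambda_{ij}=\vol(E_{ij})$ satisfy $\sum_j\lambda_{ij}\leq\lambda_i$.

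Let $G_\M$ be the set of remaining points with $\M(a)=\M$, and let $I$ be any transversal of $\M$. Then $\pi_I$ is injective on $G_\M$. We claim that
\begin{equation}\label{edens}
\mu(G)\leq\vol(\pi_I(G))\leq\prod_{i\in I,\ \{i,j\}\in\M}\lambda_{ij}\qquad\text{for all Borel }G\subseteq G_\M.
\end{equation}
Indeed, take $a\in G_\M$ and its free transversal $B$. By (4), the set of $b$ with $b_i>a_i$ on $B\cap I$ and $b_i<a_i$ on $B\setminus I$ has positive measure. Choose such a $b\in\Sigma$ satisfying \eqref{esplit}. Then $a\in U_I^+(b)$. So the open sets $U_I^+(b)$ with $b\in\Sigma$ cover $G_\M$, and countably many of them suffice. Partition $G$ into Borel pieces, one in each of these sets, and apply Definition \ref{dadm}(2) to each piece. The projections of the pieces are disjoint, so \eqref{edens} follows.

Taking the smaller index in each pair, we get
\begin{equation}\label{esum}
\|\mu\|\leq\sum_\M\ \prod_{\{i,j\}\in\M,\ i<j}\lambda_{ij}.
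\end{equation}
Build $\M$ by repeatedly choosing a partner for the smallest unmatched index $i$. At step $t$ we have $i\leq2t-1$, so the weights $\lambda_{ij}$ of the available choices sum to at most $\lambda_{2t-1}$. This proves the bound.

Suppose that $\|\mu\|=1$. Then every $\lambda_i$ is $1$, and we may relabel the coordinates freely. If two sets $G_\M$ and $G_{\M'}$ had positive measure, we could assume that $\{1,2\}\in\M$ and $\{1,3\}\in\M'$. By \eqref{edens}, $\lambda_{21}$ and $\lambda_{13}$ would be positive. Once $1$ is matched with $3$, the choices for $2$ have total weight at most $1-\lambda_{21}$. So \eqref{esum} would give $\|\mu\|\leq1-\lambda_{13}\lambda_{21}<1$.

Thus a single matching $\M$ carries all the mass. For each transversal $I$, \eqref{edens} gives $\pi_I\mu\leq\vol$ on $[0,1]^I$, and equality holds because $\|\mu\|=1$. In particular, every marginal is uniform. For $\{i,j\}\in\M$, \eqref{esplit} now gives
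$$a_i=\mu\{b:b_i<a_i\}=\mu\{b:b_j>a_j\}=1-a_j$$
for almost every $a$, and hence for all $a\in\Sigma$.
\end{proof}

This extends the formula $f(D_{l_1,l_2})=\min(l_1,l_2)$ asymptotically to any even number of chains of comparable size.

\begin{theorem}\label{tunequal}
Fix an even $k$ and a constant $K$. If $l_1\leq\cdots\leq l_k\leq Kl_1$, then
$$f(D_{l_1,\ldots,l_k})=(1+o(1))\,l_1l_3\cdots l_{k-1}\qquad\text{as }l_1\to\infty.$$
\end{theorem}

\begin{proof}
The set $A_{l_1}\times A_{l_3}\times\cdots\times A_{l_{k-1}}$ gives the lower bound. For the upper bound, take any sequence of extremal sets with $l_1\to\infty$, and regard them as subsets of $D_l^k$ with $l=l_k$. Pass to a subsequence along which $l_i/l\to\lambda_i\geq1/K$, and apply Lemma \ref{llimit} and Proposition \ref{peven}.
\end{proof}

For equal chains, we can remove the error term.

\begin{theorem}\label{teven}
For every even $k\geq4$ there is an $l_0(k)$ such that, for $l\geq l_0(k)$, every strongly cancellative set $\C$ on $D_l^k$ satisfies
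$$|\C|\leq l^{k/2}.$$
Equality holds if and only if $\C$ is obtained from $A_l\times\cdots\times A_l$ by permuting the coordinates.
\end{theorem}

\begin{proof}
Suppose not. Then there is a sequence of sets $\C$ with $l\to\infty$ and $|\C|\geq l^m$, none of the stated form. By Lemma \ref{llimit} and Proposition \ref{peven}, we may assume that $\mu_\C$ converges to a measure of mass $1$, with a matching $\M$ as in that proposition. Name the coordinates $x_1,y_1,\ldots,x_m,y_m$ according to the pairs of $\M$, and write $x=(x_1,\ldots,x_m)$.

Let $v_i$ be the vector with $x_i=1$, $y_i=-1$ and all other coordinates zero. Call $a\in\C$ a \emph{center} if $a+v_i$ and $a-v_i$ belong to $\C$ for all $i$. We will show that most points are centers, and then count the meets and joins with a center.

\smallskip
\emph{Step 1: there are $(1-o(1))l^m$ centers.}
The $y$-coordinates are uniformly distributed in the limit. So there is a point $a^0\in\C$ with $y_i(a^0)=o(l)$ for all $i$. Let $\delta\to0$ sufficiently slowly, and let $\C'$ consist of the points $b\in\C\setminus\{a^0\}$ with
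$$|x_i(b)+y_i(b)-l|\leq\delta l\quad\text{and}\quad y_i(b)\geq y_i(a^0)\qquad\text{for all }i.$$
By weak convergence, $|\C'|\geq(1-o(1))l^m$. By Lemma \ref{lbasic}(1), $x$ is injective on $\C'$. So each slice $\C'_u=\{b\in\C':x_1(b)=u\}$ has at most $l^{m-1}$ points. Call $u$ \emph{full} if $|\C'_u|\geq(1-\eta)l^{m-1}$, where $\eta\to0$ so slowly that all but $o(l)$ values are full.

For full $u$, let $\tau_1(u)$ be the maximum of $y_1$ on $\C'_u$, and let $a\in\C'_u$ attain it. Let $W$ be the set of $b\in\C'$ with
$$x_1(b)\leq u,\qquad y_1(b)\leq\tau_1(u),\qquad|x_i(b)-x_i(a)|>2\delta l\ \text{ for }2\leq i\leq m.$$
Since $m\geq2$, we have $a\notin W$. For $b\in W$, the join $a\vee b$ agrees with $a$ in the first pair. In each other pair it agrees with $a$ in exactly one coordinate, and so it takes at most $2l-x_i(a)-y_i(a)\leq(1+\delta)l$ values there. These joins are distinct, so $|W|\leq(1+\delta)^{m-1}l^{m-1}$.

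The last condition defining $W$ excludes $o(l^{m-1})$ points from each slice. Hence $\C'_u$ alone supplies $(1-o(1))l^{m-1}$ points of $W$. It follows that, uniformly for full $u$ and $u'<u$,
\begin{equation}\label{eslice}
|\{b\in\C'_{u'}:y_1(b)\leq\tau_1(u)\}|=o(l^{m-1}).
\end{equation}

In particular, $\tau_1$ is strictly decreasing on the full values. There are $l-o(l)$ of these, and $0\leq\tau_1\leq l-1$. So for all but $o(l)$ values $u$, the values $u-1,u,u+1$ are full and $\tau_1(u\pm1)=\tau_1(u)\mp1$. For such $u$, apply \eqref{eslice} to $u<u+1$. It shows that $y_1=\tau_1(u)$ on all but $o(l^{m-1})$ points of $\C'_u$.

The same argument gives a function $\tau_i$ for each pair. Thus all but $o(l^m)$ points of $\C'$ satisfy
$$y_i=\tau_i(x_i)\quad\text{and}\quad\tau_i(x_i\pm1)=\tau_i(x_i)\mp1\qquad\text{for all }i.$$
The $x$-vectors of these points fill all but $o(l^m)$ of the grid $D_l^m$. So all but $o(l^m)$ of these vectors have all their $2m$ grid neighbors among them. The corresponding points are centers.

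\smallskip
\emph{Step 2: $|\C|=l^m$.}
Let $a$ be a center and let $b\in\C$. We claim that in each pair of coordinates, $b$ is either equal to $a$ or incomparable with $a$. If $x_i(b)\leq x_i(a)$ and $y_i(b)<y_i(a)$, then the points $b$, $a$ and $a+v_i$ are distinct, and $b\wedge a=b\wedge(a+v_i)$. The other three cases follow by exchanging $x_i$ with $y_i$ and by reversing the order.

In particular, $a$ is comparable with no other point of $\C$. So the maps $b\mapsto a\wedge b$ and $b\mapsto a\vee b$ are injective on all of $\C$. Put $p_i=x_i(a)+y_i(a)+1$. By the claim, in pair $i$ the meet takes at most $p_i$ values and the join at most $2l-p_i$ values. Therefore
\begin{equation}\label{eexact}
l^{2m}\leq|\C|^2\leq\prod_{i=1}^mp_i(2l-p_i)\leq l^{2m}.
\end{equation}

\smallskip
\emph{Step 3: $\C$ is the product of the antidiagonals.}
By \eqref{eexact}, every $p_i$ equals $l$, and all $l^m$ possible meets with $a$ occur. Fix $i$, and let $Q$ be the set of points of $\C$ that agree with $a$ outside pair $i$. By the claim, these are exactly the points whose meet with $a$ agrees with $a$ outside pair $i$. So $|Q|=l$.

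No two points of $Q$ differ in one coordinate only. Otherwise, by Lemma \ref{lbasic}(3), a third point of $Q$ would be comparable with one of them, contrary to Lemma \ref{lbasic}(2). Hence $x_i$ and $y_i$ are each injective on $Q$.

Let $c\in\C\setminus Q$. At most one $b\in Q$ has $x_i(b)\geq x_i(c)$ and $y_i(b)\geq y_i(c)$, since two such points would have the same meet with $c$. Counting the others gives $l-1\leq x_i(c)+y_i(c)$. Joins give the reverse inequality. So $x_i+y_i=l-1$ on $\C\setminus Q$.

Since $m\geq2$, Step 1 provides a center outside $Q$. Its own set $Q'$ is disjoint from $Q$, so the equation holds on $Q$ as well. Thus $\C\subseteq A_l\times\cdots\times A_l$. The two sets have the same size and are therefore equal, a contradiction.
\end{proof}

\section{\textbf{Strongly Cancellative Sets on an Odd Number of Chains}}

In this section $k=2m+1\geq3$. The set from Section 3 improves the lower bound in \eqref{eHB} for every $l\geq3$.

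\begin{theorem}
For $l\geq2$, there is a strongly cancellative set of size $\lfloor(3l-1)/2\rfloor\,l^{m-1}$ on $D_l^k$.
\end{theorem}

\begin{proof}
Take the product of the antichain from Theorem \ref{tthreelow} with $m-1$ copies of $A_l$.
\end{proof}

Proposition \ref{pcrude} already shows that $l^m$ is the right order of magnitude for fixed $k$. For long chains, we replace its factor $2^k$ by one that is linear in $k$. We have not optimized the constant.

\begin{theorem}\label{todd}
For odd $k\geq3$ and $l$ sufficiently large in terms of $k$, we have $f(D_l^k)\leq2^{13}k\,l^m$.
\end{theorem}

\begin{proof}
By Proposition \ref{pcrude}, we may assume that $m\geq4$. Since $\theta^m>1/2$ and $2m<k$, Lemma \ref{llimit} reduces the theorem to the bound $\|\mu\|\leq2^{13}m$ for admissible $\mu\neq0$. Let $a\in\Sigma$ satisfy Lemma \ref{lfree}. Again (1)--(6) refer to that lemma.

We first pair off all but seven coordinates. By (6), there is a free $m$-set $B$. Let $B_0$ consist of its elements that control nothing, and put $r=|B_0|$. Choose a controlled index for each element of $B\setminus B_0$ and, using (5), for each $2$-subset of $B_0$. These indices lie outside $B$ by (1) and (2), and they are distinct by (3). Hence $m-r+\binom r2\leq m+1$, which gives $r\leq3$. So we can fix $m-3$ disjoint pairs $e=\{i,j\}$ in which $i$ controls $j$. Let $X$ be the set of the other seven indices.

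Let $N$ be any free $m$-set. Put $Y=N\cap X$, and let $J$ be the set of pairs disjoint from $N$. Since $N$ contains no pair, we have $|J|=|Y|-3\leq4$.

If $Y$ controls an element of a pair $e=\{i,j\}$, then $e\in J$. Indeed, if $Y$ controls $i$, then (2) excludes both $i$ and $j$ from $N$. If $Y$ controls $j$, then (2) excludes $j$ and (3) excludes $i$.

By (5), $Y$ controls at least $|Y|-1$ indices, of which at most $7-|Y|$ lie in $X$. The rest meet at least $|Y|-4=|J|-1$ pairs. Thus $Y$ fixes all but at most one member of $J$. Consequently, at most $2^7m$ choices of $(Y,J)$ occur.

Let $\mu^-(a)$ be the mass of the points $b$ that are smaller than $a$ in exactly $m$ coordinates. Define $\mu^+(a)$ in the same way for points that are larger. For $e=\{i,j\}$ put $p_e=a_i+a_j$. By (6) and Definition \ref{dadm}(2), with sums over the free $m$-sets $N$,
\begin{align*}
\mu^-(a)&\leq\sum_N\prod_{i\in N}a_i\leq2^7m\max_{|J|\leq4}\prod_{e\notin J}p_e,\\
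\mu^+(a)&\leq\sum_N\prod_{i\in N}(1-a_i)\leq2^7m\max_{|J|\leq4}\prod_{e\notin J}(2-p_e).
\end{align*}
Multiply the two maxima. A pair that occurs in both contributes $p_e(2-p_e)\leq1$. At most eight pairs occur in only one, and each of these contributes at most $2$. Hence
$$\min(\mu^-(a),\mu^+(a))\leq2^{11}m\qquad\text{for almost every }a.$$

Let $G^\pm=\{a:\mu^\pm(a)\leq2^{11}m\}$. For almost every $(a,b)$, exactly one of the two points is smaller than the other in exactly $m$ coordinates. Therefore
$$\tfrac12\mu(G^-)^2\leq\int_{G^-}\mu^-(a)\,d\mu(a)\leq2^{11}m\,\mu(G^-).$$
So $\mu(G^-)\leq2^{12}m$, and likewise $\mu(G^+)\leq2^{12}m$. These two sets cover almost every point, so $\|\mu\|\leq2^{13}m$.
\end{proof}

We conjecture that $f(D_l^{2m+1})=(3/2+o(1))\,l^m$ for every fixed $m\geq1$. Theorem \ref{tthree} proves the case $m=1$.

\end{document}
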